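# STATISTICAL COOLING: A SHORT PROOF OF THE BOUND ON THE NUMBER OF COOLING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cooling schedule of Aarts and van Laarhoven terminates after a number of steps that is at most proportional to the logarithm of the size of the configuration space. We prove this theorem with one inequality and a telescoping sum. As in the original proof, the stop criterion is evaluated for the stationary distribution, and the constant depends on the stop threshold and on the smallest step in the reciprocal control parameter. The original assumptions of a concave entropy and a small final control parameter are not needed. If the decrement uses exact variances, the same argument also gives a square-root bound, up to logarithmic terms.

## 1. Introduction

Statistical cooling, or simulated annealing [1], minimizes a cost function on a finite configuration space $\mathscr R$ by running Markov chains at decreasing values of a control parameter $\beta$. Its computation effort is the length of a chain multiplied by the number of values of $\beta$. If these values are chosen during the run, it is not obvious that there are few of them.

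Aarts and van Laarhoven [2] introduced a schedule in which both the decrement and the stop criterion are governed by the fluctuations of the cost. Their claim of polynomial running time rests on the theorem in the appendix of their paper, which bounds the number of steps by a multiple of $\ln|\mathscr R|$ (see also ref. 3). The proof rescales the recursion for $\beta$, compares it by induction with a second recursion, and then bounds the final value of $\beta$ through the derivative of the entropy. This last part assumes that the final value is small and that the entropy is concave. We know of no earlier proof that is free of such assumptions.

The closest related work concerns the estimation of partition functions. Štefankovič, Vempala and Vigoda [4] construct short schedules from the convexity of the logarithm of the partition function, and they write its second difference in terms of a second moment. Huber [5] and Guo et al. [6] add up such second differences along a schedule to bound the variance of an estimator. We borrow this point of view and apply it to the schedule and stop criterion of ref. 2.

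The aim of this paper is a proof that is short and complete. It follows the intercepts of successive chords of a convex function. These lie between $0$ and $\ln|\mathscr R|$, and they drop by at least a fixed amount each time the stop criterion fails. Section 2 describes the schedule and sec. 3 contains the theorem and its proof. In sec. 4 the result is compared with that of ref. 2. Conclusions follow in sec. 5. The square-root bound, which the main proof does not need, is left to the appendix.

## 2. The cooling schedule

Let $C_i$ be the cost of state $i\in\mathscr R$, where the $C_i$ are not all equal, and put $c_i=C_i-\min_jC_j$. We work with $t=1/\beta$. The stationary distribution is

$$q_i(t)=e^{-tc_i-f(t)},\qquad f(t)=\ln\sum_i e^{-tc_i}. \tag{1}$$

Let $\langle C\rangle$ and $\sigma^2(t)$ be the mean and variance of the cost under $q(t)$. Differentiation gives $f''=-\mathrm d\langle C\rangle/\mathrm dt=\sigma^2>0$, so $f$ is convex. All $c_i$ are non-negative and at least one is zero, so $f$ is decreasing and non-negative. Finally, $f(0)=\ln|\mathscr R|$.

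### 2.1. Decrement of the control parameter

Starting from $\beta_0>0$, the schedule sets $\beta_{k+1}=\beta_k/(1+\alpha_k\beta_k)$, that is,

$$t_{k+1}=t_k+\alpha_k. \tag{2}$$

With $\sigma_k=\sigma(t_k)$ and a distance parameter $\delta>0$, the steps are

$$\alpha_k=\frac a{\sigma_k},\qquad a=\tfrac13\ln(1+\delta). \tag{3}$$

An implementation replaces $\sigma_k$ in eq. (3) by a sample estimate. In either case the standard deviation is at most $\max_i c_i$, so the steps have a positive lower bound.

### 2.2. Stop criterion

Let $\bar C>0$ be the average cost at $\beta_0$, let $\varepsilon>0$, and put $K=\varepsilon\bar C$. The algorithm halts as soon as $\beta\,\mathrm d\langle C\rangle/\mathrm d\beta<K$, which is the condition

$$t_k\sigma_k^2<K. \tag{4}$$

In practice a smoothed sample average stands in for $\langle C\rangle$. We use the expectation itself, as does the proof in ref. 2 (see its eq. (A11)). The number of steps $n$ is the first index $k$ for which eq. (4) holds.

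## 3. The number of steps

**Theorem 1**

*Let the control parameter be decreased according to eq. (2), with arbitrary steps satisfying $\alpha_k\ge\alpha>0$ for $k<n$, until eq. (4) first holds. Then*

$$n\le 1+\frac{\ln|\mathscr R|}{\ln(1+\alpha K)}. \tag{5}$$

*If the steps are given exactly by eq. (3), then also*

$$n\le 1+\kappa\,\frac{\ln|\mathscr R|}{\alpha K},\qquad \kappa=1+\tfrac12a^2. \tag{6}$$

**Proof**

We bound a second difference of $f$ in stage (i) and add up these bounds in stage (ii).

(i) By eq. (1), $e^{f(t\pm h)-f(t)}=\sum_iq_ie^{\mp hc_i}$, where $q=q(t)$. Multiplying these two identities and symmetrizing in $i$ and $j$ gives

$$e^{f(t+h)-2f(t)+f(t-h)}=\sum_{i,j}q_iq_j\cosh\big(h(c_i-c_j)\big)\ge1+h^2\sigma^2(t), \tag{7}$$

because $\cosh x\ge1+x^2/2$ and $\sum_{i,j}q_iq_j(c_i-c_j)^2=2\sigma^2$.

(ii) Let $y_k+s_kt$ be the straight line that agrees with $f$ at $t_k$ and $t_{k+1}$. Since $s_k\le0$, we have $y_k\ge f(t_k)\ge0$. Since $f$ is convex, we have $y_k\le f(0)=\ln|\mathscr R|$.

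Let $1\le k<n$. Lines $k-1$ and $k$ meet at $t_k$, and the steps on both sides of $t_k$ are at least $\alpha$. Convexity and eq. (7) therefore yield

$$y_{k-1}-y_k=t_k(s_k-s_{k-1})\ge t_k\,\frac{f(t_k+\alpha)-2f(t_k)+f(t_k-\alpha)}{\alpha}\ge\frac{t_k}{\alpha}\ln(1+\alpha^2\sigma_k^2). \tag{8}$$

The algorithm has not yet stopped, so $t_k\sigma_k^2\ge K$. As $t_k/\alpha\ge1$, Bernoulli's inequality shows that the right-hand side is at least $\ln(1+\alpha t_k\sigma_k^2)\ge\ln(1+\alpha K)$. These $n-1$ drops add up to at most $\ln|\mathscr R|$, which proves that $n$ is finite and satisfies eq. (5).

Under eq. (3) we have $\alpha\sigma_k\le a$. The inequality $\ln(1+x)\ge x/(1+x/2)$, valid for $x\ge0$, then shows that each drop is at least $\alpha t_k\sigma_k^2/\kappa\ge\alpha K/\kappa$. This proves eq. (6). ■

## 4. Discussion of the bound

### 4.1. The constant

The theorem of ref. 2 asserts proportionality to $\ln|\mathscr R|$. Its proof ends, in eq. (A14) of that paper, with the explicit inequality

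$$n<\frac{\ln|\mathscr R|}{\alpha K'},\qquad K'=t_n\sigma_n^2<K. \tag{9}$$

No lower bound for $K'$ is given there. Theorem 1 contains the prescribed threshold $K$ instead. Since $1/\ln(1+x)\le1/x+1/2$, the coefficient in eq. (5) is at most $(\alpha K)^{-1}+\frac12$.

For the steps of eq. (3) we also recover eq. (9) itself, up to the factor $\kappa$. If $n\ge1$, then $t_n\sigma_n^2<t_{n-1}\sigma_{n-1}^2$, so $\sigma_n<\sigma_{n-1}$ and $\alpha_n>\alpha$. Hence eq. (8) holds for $k=n$ as well. Each of the $n$ drops is at least $\alpha K'/\kappa$, and so $n\le\kappa\ln|\mathscr R|/(\alpha K')$. For the value $\delta=0.1$ used in ref. 2, $\kappa<1.001$.

Without some correction, eq. (9) is false in general. The following example shows this, although with a large $\delta$ and a small $\beta_0$. Let the costs $1,2,3$ occur $1$, $wg$ and $wg^2$ times, with $w=10^5$ and $g$ a large integer. Take $t_0=\ln g$, and choose $\delta$ such that $\alpha=\alpha_0=1+\ln w$. The three cost levels have weights $(1,w,w)$ at $t_0$ and $(1,e^{-1},e^{-2}/w)$ at $t_1$. Thus $\sigma_0^2\approx0.250$ and $\sigma_1^2\approx0.197$, independently of $g$. For $K=t_0\sigma_0^2$ and large $g$ we obtain $n=1$, whereas the right-hand side of eq. (9) tends to $2/(\alpha\sigma_1^2)<0.82$ as $g\to\infty$.

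### 4.2. The entropy

The original proof uses concavity of the entropy $S(\beta)$ to obtain $t_n^2\sigma_n^2<\ln|\mathscr R|$. However, $\mathrm dS/\mathrm d\beta=\sigma^2/\beta^3$ is positive and tends to zero as $\beta\downarrow0$, so $S$ is not concave on any interval $(0,\beta_n]$. Nor does the inequality hold at all values of $t$. With one optimal state and all other $c_i$ equal to $1$, we find $t^2\sigma^2=\frac14\ln^2(|\mathscr R|-1)$ at $t=\ln(|\mathscr R|-1)$. This two-level system is the known extremal case for the heat capacity [7].

The entropy is the intercept of a tangent to $f$, and sec. 3 replaces the tangent by a chord. By an observation of Baez [8], the intercept $y_k$ is the Rényi entropy of $q(t_k)$ of order $t_{k+1}/t_k$. With chords, nothing has to be assumed about the variance between two steps.

### 4.3. Estimated quantities

Equation (5) allows arbitrary steps, so it covers decrements computed from sample variances. The stop criterion may also use an estimate of $t_k\sigma_k^2$, provided that this estimate never exceeds $\lambda$ times the true value. A failed test then gives $t_k\sigma_k^2\ge K/\lambda$, and Theorem 1 holds with $K/\lambda$ in place of $K$.

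## 5. Summary and conclusions

For the stop criterion of eq. (4), the number of cooling steps is bounded by a multiple of $\ln|\mathscr R|$, with a constant that depends only on $\alpha K$. The proof has three features:

(i) it consists of the inequality (7) and the telescoping of eq. (8),

(ii) it makes no assumption on the entropy or on the final control parameter, and

(iii) it applies to every decrement whose steps in $1/\beta$ are bounded from below.

Like the original theorem, the result only counts steps. It does not say how near to optimal the final configuration is, or whether short Markov chains estimate the stop criterion reliably.

## Appendix

Theorem 1 compares every step with the smallest one. Comparing each step only with its neighbour gives a better order of growth. The use of the Cauchy–Schwarz inequality below follows Lemma 4.3 of ref. 4, where it is applied to a greedily constructed schedule.

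**Theorem 2**

*Let the steps be given exactly by eq. (3), let $n\ge3$ be the first index for which eq. (4) holds, and let $\alpha=\min_{k<n}\alpha_k$. Put $\ell=\log_2|\mathscr R|$ and $\Lambda=\ln\big(\ell^2/(\alpha K)\big)$. Then*

$$n\le2+\Big(1+\frac1a\Big)\sqrt{2\Lambda\ln|\mathscr R|}+\frac32\Lambda. \tag{A1}$$

**Proof**

The derivation of eq. (8) applies to any points $0\le t_0<\dots<t_{m+1}$, with $\alpha$ replaced by any $h_k>0$ that exceeds neither of the two gaps adjacent to $t_k$. Summation gives

$$\sum_{k=1}^m\frac{t_k}{h_k}\ln(1+h_k^2\sigma_k^2)\le\ln|\mathscr R|. \tag{A2}$$

It follows that $t\sigma(t)\le\ell$ for all $t>0$. If $t\sigma<1$ this is clear, since $\ell\ge1$. Otherwise, apply eq. (A2) to the three points $t-h$, $t$, $t+h$ with $h=1/\sigma$.

Now return to the schedule and put $m=n-2$, $\tau_k=t_k\sigma_k$ and $r_k=t_{k+1}/\alpha_k=1+\tau_k/a$. We bound $\sum1/r_k$ in stage (i) and $\sum r_k$ in stage (ii). All sums run over $1\le k\le m$.

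(i) We have $t_1>\alpha$ and $Kt_{n-1}\le\tau_{n-1}^2\le\ell^2$. Hence

$$\sum\frac1{r_k}=\sum\Big(1-\frac{t_k}{t_{k+1}}\Big)\le\ln\frac{t_{n-1}}{t_1}\le\Lambda. \tag{A3}$$

(ii) In eq. (A2) take $h_k=a/(\sigma_{k-1}+\sigma_k)$, so that $h_k\sigma_k\le a$. For positive $x$ and $z$ we have $4x^2/(x+z)\ge3x-z$. Also $t_k\sigma_{k-1}=\tau_{k-1}+a$. The $k$-th term of eq. (A2) is therefore at least

$$\frac a\kappa\,\frac{t_k\sigma_k^2}{\sigma_{k-1}+\sigma_k}\ge\frac a{4\kappa}\,(3\tau_k-\tau_{k-1}-a).$$

Summing and using $\tau_0\le\ell$ gives $2\sum\tau_k\le(4\kappa/a)\ln|\mathscr R|+\ell+ma$. Consequently

$$\sum r_k\le\frac{3m}2+\frac{2\kappa}{a^2}\ln|\mathscr R|+\frac\ell{2a}\le\frac{3m}2+2\Big(1+\frac1a\Big)^2\ln|\mathscr R|. \tag{A4}$$

By the Cauchy–Schwarz inequality, $m^2$ is at most the product of the right-hand sides of eqs (A3) and (A4). For $P,Q\ge0$, the inequality $m^2\le P+Qm$ implies $m\le\sqrt P+Q$. This proves eq. (A1). ■

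Thus, under the hypotheses of Theorem 2, for fixed $\delta$ and with $\alpha K$ bounded away from zero, the number of steps is $O\big(\sqrt{\ln|\mathscr R|\,\ln\ln|\mathscr R|}\big)$.
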